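# Near-Optimality of Jacobi Scaling for Matrix-Free Least Squares Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

Let κ\* be the smallest condition number that a column scaling can give to the normal matrix of a linear least squares problem with n unknowns. The conjugate gradient method needs O(√κ\*) iterations per digit if the best scaling is known, and O(κ\*) with the Jacobi scaling, which normalizes the columns. It is proved that, for large n, the second order cannot be improved in the worst case by any method that sees the matrix through O(n) linear measurements per iteration, such as matrix–vector products or selected entries. At fixed accuracy, a dimension polynomial in κ\* suffices against deterministic methods, and a dimension exp(O(κ\* log κ\*)) against randomized ones. On the dense problems constructed, a scaling lowers the condition number from about γ² to at most 2γ. Yet no such method gains more than one iteration on the Chebyshev bound for the unscaled problem, up to an arbitrarily small relative change in the error.

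## 1. Introduction

Many iterative methods are available for the linear least squares problem

$$\min_x\|b-Ax\|,\tag{1}$$

where $A$ is a large $m\times n$ matrix of full column rank. Zhang and Oyanagi [1] wished to escape the squared condition number of the normal equation

$$Kx=c,\qquad K=A^TA,\quad c=A^Tb.\tag{2}$$

Their CR-LS(k) method replaces $A^T$ by a mapping matrix $B$, an idea later carried over to GMRES [2]. They showed that their convergence conditions force $B=DA^T$. In their experiments they took the Jacobi scaling $D=\operatorname{diag}(K)^{-1}$, and they left the choice of $D$ open.

Even among diagonal matrices, the Jacobi scaling can be far from the best. Let $\kappa^*$ be the least condition number of $D^{1/2}KD^{1/2}$ over positive diagonal $D$, a quantity studied since [3, 4]. Jambulapati et al. [5] proved that the Jacobi scaling gives a condition number of at most $(\kappa^*)^2$, and that this order is attained. Thus the bound on the iterations per digit is of order $\kappa^*$ with the Jacobi scaling and of order $\sqrt{\kappa^*}$ with the best one.

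The randomized algorithm of [5] finds a nearly best scaling at the cost of $(\kappa^*)^{3/2}$ products, up to logarithmic factors, and its authors ask whether $\sqrt{\kappa^*}$ is possible. Other methods learn a scaling during the iteration [6, 7]. The known lower bounds for deterministic [8] and randomized [9, 10, 11] solvers are stated in terms of the condition number of $K$. For this question they yield only the order $\sqrt{\kappa^*}$.

In the present paper we close this gap for deterministic methods, and for randomized methods whose iteration count does not depend on $n$. The true order is $\kappa^*$. The iteration count of Zhang and Oyanagi's choice is optimal in the worst case up to a factor that tends to two as $\kappa^*$ grows. The competing methods may make $O(n)$ arbitrary linear measurements of $K$ in each iteration and may do unlimited computation. A parallel result holds for measurements of $A$ itself, with the column norms known to any prescribed accuracy.

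The main theorem is sharper than this. For $\gamma\ge2$ we construct matrices with unit columns, condition number about $\gamma^2$ and $\kappa^*\le2\gamma$. This is within a factor of about two of the largest improvement that a scaling can ever give. Nevertheless, the Chebyshev bound for condition number $\gamma^2$ remains a lower bound to within one iteration.

The matrices are dense. At fixed accuracy their dimension is polynomial in $\gamma$ for deterministic methods and $\exp(O(\gamma\log\gamma))$ for randomized ones. We therefore do not exclude randomized bounds with powers of $\log n$, which [5] allows. We show that any improvement of the order $\kappa^*$ in this model needs dependence on $n$, and needs randomization if that dependence is to be polylogarithmic.

In the next section, we define the class of methods. In Section 3, we construct problems with a hidden scaling. In Section 4, we prove the lower bound. In Section 5, we apply it to the choice of $B$. Section 6 concludes.

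## 2. Methods Based on Linear Measurements

Let $\bar x=K^{-1}c\ne0$ and $\|x\|_K=\|Ax\|$. As in [1], we measure the distance of the residual from the minimum residual, here relative to the starting point $0$:

$$e(x)=\|x-\bar x\|_K/\|\bar x\|_K .$$

Inequalities between symmetric matrices refer to their quadratic forms. Thus $\kappa^*$ is the least $\kappa$ such that $W\le K\le\kappa W$ for some positive diagonal $W$. Matrix norms are spectral unless marked $F$, and spaces of matrices carry the Frobenius inner product. For $\gamma>1$ put

$$\varepsilon_t(\gamma)=\frac{2\rho^t}{1+\rho^{2t}}=\frac1{\cosh(t\log\rho)},\qquad \rho=\frac{\gamma-1}{\gamma+1}.\tag{3}$$

If $D$ is symmetric positive definite, CR-LS(1) with $B=DA^T$ is the preconditioned conjugate gradient method for (2). It satisfies $e(x_t)\le\varepsilon_t(\gamma)$ whenever the condition number of $D^{1/2}KD^{1/2}$ is at most $\gamma^2$ [14]. The following consequence is known [5].

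**Theorem 1.** *If $\kappa^*\le\kappa$ with $\kappa>1$, then CR-LS(1) with the Jacobi scaling satisfies $e(x_t)\le\varepsilon_t(\kappa)$.*

*Proof*

Taking diagonal parts in $W\le K\le\kappa W$ gives $W\le\operatorname{diag}(K)\le\kappa W$. Hence $\kappa^{-1}\operatorname{diag}(K)\le K\le\kappa\operatorname{diag}(K)$. QED.

We compare this method with all methods of the following form, where $p\ge1$ and $0\le t_0\le R$ are integers.

> for $s=1$ to $R$ do
>
> &emsp; choose at most $pn$ linear functionals of the data matrix and receive their exact values
>
> output a vector $x$

Each pass through the loop is a *round*. The first $t_0$ rounds are *preparatory*, and the right-hand side is supplied after them. For a method of *type K*, the data matrix is $K$ and the right-hand side is $c$. For a method of *type A*, they are $A$ and $b$.

All choices may be arbitrary Borel functions of the information received so far and, for a randomized method, of a random seed. A method designed for a class of problems is extended arbitrarily to all other data.

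A product with $K$ fits in one round. So does reading the diagonal, a band of fixed width, or the entries needed for an incomplete Cholesky decomposition on a pattern of size $pn$. Since $B(b-Ax)=D(c-Kx)$, the method CR-LS(k) is of type K with one round per iteration. This remains true if $D$ is nonsymmetric or is recomputed at every step from earlier answers. Our matrices will have $m=2n$, so that with $p\ge2$ type A includes all methods based on products with $A$ and $A^T$.

## 3. Problems with a Hidden Scaling

Fix $\gamma\ge2$, an integer $t\ge1$ and $0<\delta\le1/2$, and put

$$d=2t,\qquad N=\frac{\gamma}{\delta\,\varepsilon_t(\gamma)}.\tag{4}$$

Since $\varepsilon_t(\gamma)\le2e^{-2t/\gamma}$, we have $t\le\gamma/\varepsilon_t(\gamma)$. Hence $d\le N$, and also $2\gamma\le N$.

We index $\mathbb R^d$ by the integers modulo $d$ and write $|j|$ for the cyclic distance from $j$ to $0$. With $U$ the cyclic shift, let

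$$T=\frac{\gamma+\gamma^{-1}}2\,I-\frac{\gamma-\gamma^{-1}}4\,(U+U^T).$$

At a frequency $\theta\in(2\pi/d)\mathbb Z$, the eigenvalue $\tau$ of $T$ satisfies

$$1-\tau=(1-\gamma^{-1})\bigl(1-(\gamma+1)\omega\bigr),\qquad \omega=\sin^2(\theta/2),\tag{5}$$

so that $\gamma^{-1}\le\tau\le\gamma$. The vector with entries $\rho^j+\rho^{d-j}$, $0\le j<d$, is annihilated by every row of $T$ except row $0$. It is therefore a multiple of $T^{-1}e_0$, and

$$(T^{-1})_{t0}/(T^{-1})_{00}=\varepsilon_t(\gamma).\tag{6}$$

We will embed $T$ in a large matrix so that its low frequencies lie mainly on one set of coordinates, called light, and its high frequencies on the rest. A scaling with two values then improves the condition number. The difficulty is that a method can inspect the coordinates of its vectors and try to guess the light set. The next lemma prevents this from helping: each new basis vector has conditional mean zero given all the earlier ones.

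**Lemma 1.** *There are a random vector $\xi\in\mathbb R^d$ and an event $\mathcal L$ with the following properties:*

a) *$|\xi_j|\le N$ and $\mathbb E\,\xi\xi^T=I$;*

b) *$\mathbb E[\xi_j\mid \xi_i,\ |i|<h]=0$ whenever $|j|\ge h$;*

c) *$G=\mathbb E[1_{\mathcal L}\,\xi\xi^T]$ is circulant, and its eigenvalue $g\in[0,1]$ at the frequency $\theta$ satisfies*

$$1-g\le(\gamma+1)\omega,\qquad \gamma\omega g\le1-\omega.\tag{7}$$

*Proof*

Let $q=\lceil\sqrt\gamma\,\rceil$. Then $2\le q\le\gamma$ and

$$\gamma\le q^2\le3(q-1)^2+1\le3\gamma+1 .$$

Let $a$ be the sum of two independent variables, uniform on $\{0,\dots,q-1\}$ and on $\{0,1\}$. Let $\varphi$ be the distribution of $a$ modulo $d$. Its nonzero values are at least $1/(2q)$.

List the indices as $j_1,\dots,j_d$ with $|j_l|$ nondecreasing. Take independently a uniform index $u$, a uniform sign $\chi$, and $\eta$ uniform on $[0,1]$. Put $S_0=M_0=0$ and

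$$S_l=\sum_{i\le l}\varphi(j_i-u),\qquad M_l=\chi\sqrt{2qd}\;S_l\,1_{\{2qS_l\eta\le1\}},\qquad \xi_{j_l}=M_l-M_{l-1}.$$

Given $u$, the sequence $M_l$ is a martingale. There are three cases to check.

- If $S_{l-1}=0$, the past says nothing about $\chi$, so $M_l$ has conditional mean zero.
- If $S_{l-1}>0$ and $M_{l-1}=0$, then $M_l=0$.
- If $M_{l-1}\ne0$, then $M_l=M_{l-1}S_l/S_{l-1}$ with conditional probability $S_{l-1}/S_l$, and $M_l=0$ otherwise.

This proves b) and the orthogonality of the $\xi_j$. From $\mathbb E[M_l^2\mid u]=dS_l$ we get $\mathbb E[\xi_j^2\mid u]=d\varphi(j-u)$, whose mean is $1$. No two of the $M_l$ have opposite signs, so $|\xi_j|\le\sqrt{2qd}\le N$. This proves a).

Let $\mathcal L=\{2q\eta\le1\}$. On this event $\xi_j=\chi\sqrt{2qd}\,\varphi(j-u)$. Therefore $G_{ij}=\sum_u\varphi(i-u)\varphi(j-u)$ and $g=|\mathbb E e^{\mathrm ia\theta}|^2$. Summing the geometric series gives

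$$q^2\omega g=(1-\omega)\sin^2(q\theta/2),$$

which implies the second inequality in (7). With $a'$ an independent copy of $a$,

$$1-g=2\,\mathbb E\sin^2\frac{(a-a')\theta}2\le2\omega\,\mathbb E(a-a')^2=\frac{q^2+2}3\,\omega\le(\gamma+1)\omega .$$

QED.

Take $n$ independent copies of $(\xi,1_{\mathcal L})$. Let $Z$ be the $n\times d$ matrix whose rows are the copies of $\xi^T/\sqrt n$, and let $\Pi$ be the diagonal matrix of the copies of $1_{\mathcal L}$. The hidden scaling is

$$W=\frac1\gamma\,\Pi+\frac{\gamma+1}{2\gamma}\,(I-\Pi).\tag{8}$$

Let $Y$ be a further $n\times d$ matrix, with independent uniform entries $\pm1/\sqrt n$. We denote the columns of $Z$ and $Y$ by $z_j$ and $y_k$.

For type A we need a factor of $T$. Put $V_h=\operatorname{SPAN}\{e_j:|j|\le h\}$ and

$$L_0=\operatorname{SPAN}\{T^{-1/2}e_0\},\qquad L_h=L_0+T^{1/2}V_{h-1}\quad(1\le h\le t+1).$$

Choose an orthonormal basis $f_0,\dots,f_{d-1}$ of $\mathbb R^d$ by extending bases of $L_0\subset L_1\subset\cdots$ in turn. We start with $f_0=\alpha T^{-1/2}e_0$, where $\gamma^{-1/2}\le\alpha\le\gamma^{1/2}$. Let $h(k)$ be the least $h$ with $f_k\in L_h$, and let $F$ have the rows $f_k^TT^{1/2}$. Since $T^{1/2}V_h\subset L_{h+1}$ and $T^{1/2}L_h\subset V_h$,

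$$F^TF=T,\qquad F^Te_0=\alpha e_0,\qquad F_{kj}=0\ \text{ unless }\ h(k)\in\{|j|,|j|+1\}.\tag{9}$$

Write $M^\circ$ for a square matrix $M$ with its diagonal set to zero. The problems for the two types are

$$K=I+X+E,\qquad X=\bigl(Z(T-I)Z^T\bigr)^\circ,\qquad c=z_0,\tag{10K}$$

$$A=\begin{bmatrix}I\\0\end{bmatrix}+X+E,\qquad X=\begin{bmatrix}-(ZZ^T)^\circ\\(YFZ^T)^\circ\end{bmatrix},\qquad b=\begin{bmatrix}0\\y_0\end{bmatrix}.\tag{10A}$$

The perturbation $E$ will be chosen later from a space $\mathcal E$. In (10K), $\mathcal E$ consists of the symmetric matrices with zero diagonal. In (10A), it consists of all $2n\times n$ matrices. If $K$ in (10K) is positive definite, we realize it by taking $A$ to be $K^{1/2}$ followed by $n$ zero rows, and $b=AK^{-1}c$. This $A$ has unit columns.

In both cases $X$ is a linear combination of terms $(vw^T)^\circ$, each placed in one block, where $v$ and $w$ are columns of $Z$ or $Y$. The absolute values of the coefficients sum to at most $N^3$. The entries of $v$ and $w$ are at most $N/\sqrt n$ in absolute value.

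**Lemma 2.** *There is an absolute constant $C_0\ge2$ such that, with $\nu=N^{-C_0}$, the matrix $K$ of either problem is positive definite and*

$$|K_{ii}-1|\le\delta,\qquad \operatorname{cond}(K)\le(1+\delta)\gamma^2,\qquad \kappa^*\le2\gamma,\tag{11}$$

*provided that*

(a) *$n\ge N^5/\nu$ and $\|E\|\le\nu$, and*

(b) *$\|Z^TZ-I\|$, $\|Y^TY-I\|$ and $\|Z^T\Pi Z-G\|$ are at most $\nu^2$.*

*Moreover, $e(x)\ge(1-\delta)\varepsilon_t(\gamma)$ if in addition*

(c) *$|(z_t,x)|\le\nu\|x\|$.*

*Proof*

Write $O_*(\nu)$ for a quantity whose norm is at most $\nu$ times a fixed power of $N$. The power does not depend on $C_0$, which is chosen last.

Put $K_0=I+Z(T-I)Z^T$. The diagonal entries removed in (10), and those of $K_0-I$, are at most $N^5/n\le\nu$ in absolute value. Hence (9), (a) and (b) give in both cases

$$K=K_0+O_*(\nu),\qquad K_{ii}=1+O_*(\nu),\qquad c=\alpha z_0+O_*(\nu),$$

where $\alpha$ is read as $1$ in (10K). The matrix $Z$ is within $O_*(\nu)$ of $Z(Z^TZ)^{-1/2}$, which has orthonormal columns. Thus the eigenvalues of $K$ lie within $O_*(\nu)$ of $[\gamma^{-1},\gamma]$, and

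$$Z^TK^{-1}Z=T^{-1}+O_*(\nu).\tag{12}$$

Next we estimate $\kappa^*$. From (8),

$$\Delta_1:=I-W=(1-\gamma^{-1})\bigl(\Pi+\tfrac12(I-\Pi)\bigr),$$

$$\Delta_2:=(2\gamma-1)W-I=(1-\gamma^{-1})\bigl(\Pi+(\gamma+\tfrac12)(I-\Pi)\bigr).$$

Both lie between $I/4$ and $\gamma I$. With $T_1=I-T$ and $T_2=T-I$, we have

$$K_0-W=\Delta_1-ZT_1Z^T,\qquad (2\gamma-1)W-K_0=\Delta_2-ZT_2Z^T.\tag{13}$$

The nonzero eigenvalues of $\Delta_i^{-1/2}ZT_iZ^T\Delta_i^{-1/2}$ are those of $H_i^{1/2}T_iH_i^{1/2}$, where $H_i=Z^T\Delta_i^{-1}Z$. In $H_i$, replace $Z^T\Pi Z$ by $G$ and $Z^T(I-\Pi)Z$ by $I-G$. By (b) and the inequality $\|H^{1/2}-\tilde H^{1/2}\|\le\|H-\tilde H\|^{1/2}$, this changes the eigenvalues by $O_*(\nu)$.

All the $d\times d$ matrices are now circulant. By (5), the eigenvalues for $i=1$ and $i=2$ are

$$\bigl(1-(\gamma+1)\omega\bigr)(2-g)\qquad\text{and}\qquad\bigl((\gamma+1)\omega-1\bigr)\Bigl(g+\frac{1-g}{\gamma+1/2}\Bigr).$$

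By (7), the first is either nonpositive or at most $1-(\gamma+1)^2\omega^2$. The second is at most $\gamma\omega(g+\gamma^{-1})\le1$. Hence both matrices in (13) are bounded below by $-O_*(\nu)I$. Since $W\ge I/\gamma$,

$$(1-O_*(\nu))\,W\le K\le(2\gamma-1+O_*(\nu))\,W .$$

This gives (11) when $C_0$ is large enough.

Finally assume (c). We may suppose that $e(x)\le1$. Then $\|x\|_K\le2\|\bar x\|_K$, so $(z_t,x)=O_*(\nu)$. By the Cauchy–Schwarz inequality, (12) and (6),

$$e(x)\ge\frac{(z_t,K^{-1}c)-(z_t,x)}{\sqrt{(z_t,K^{-1}z_t)(c,K^{-1}c)}}=\varepsilon_t(\gamma)+O_*(\nu).$$

Since $\delta\varepsilon_t(\gamma)\ge1/N$, the last assertion follows for large $C_0$. QED.

## 4. Convergence Properties

It remains to show that the output of any method satisfies condition (c). We first prove that a limited number of measurements says little about a product of two unknown vectors. The proof uses the standard decoupling and Gaussian comparison arguments [15, Chapter 6].

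**Lemma 3.** *Let $(v_i,w_i)$, $1\le i\le n$, be independent pairs of mean-zero random variables with values in $[-1,1]$. Let $\Phi:\mathbb R^{n\times n}\to\mathbb R^r$ be linear with $\|\Phi M\|\le\|M\|_F$. Then*

$$\mathbb E\exp\frac{\|\Phi((vw^T)^\circ)\|^2}{128\,n}\le\exp\frac r{2n}.$$

*Proof*

We use two facts. A vector $v$ with independent mean-zero entries in $[-1,1]$ satisfies Hoeffding's bound $\mathbb Ee^{(h,v)}\le e^{\|h\|^2/2}$. A centered Gaussian vector $h$ with covariance $\Sigma\le nI$ satisfies

$$\mathbb Ee^{\lambda\|h\|^2}=\det(I-2\lambda\Sigma)^{-1/2}\le e^{2\lambda\operatorname{tr}\Sigma}\qquad(0\le\lambda\le1/(4n)).\tag{14}$$

Choose a uniformly random set of indices. Let $v'$ be $v$ restricted to this set, and let $w'$ be $w$ restricted to its complement. The average of $4v'w'^T$ over the set is $(vw^T)^\circ$. By Jensen's inequality, it suffices to bound $\mathbb E\exp(\|\Phi(v'w'^T)\|^2/(8n))$ for a fixed set. The vectors $v'$ and $w'$ are then independent.

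Let $\Gamma$ be the image under $\Phi^*$ of an independent standard Gaussian vector, and put $\Omega=\mathbb E\,\Gamma^T\Gamma$. For each fixed vector $w'$, the covariance of $\Gamma w'$ is at most $\|w'\|^2I$ and has trace $(w',\Omega w')$. In particular $\Omega\le nI$. Also $\operatorname{tr}\Omega\le r$. Integrating first over $v'$ and then over $\Gamma$, we obtain

$$\mathbb E\exp\frac{\|\Phi(v'w'^T)\|^2}{8n}=\mathbb E\exp\frac{(v',\Gamma w')}{2\sqrt n}\le\mathbb E\exp\frac{\|\Gamma w'\|^2}{8n}\le\mathbb E\exp\frac{(w',\Omega w')}{4n}.$$

With $h$ an independent centered Gaussian vector of covariance $\Omega$, the last expression equals

$$\mathbb E\exp\frac{(h,w')}{\sqrt{2n}}\le\mathbb E\exp\frac{\|h\|^2}{4n}\le\exp\frac r{2n}.$$

QED.

We can now state the main theorem.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\gamma\ge2$, $t\ge1$ and $0<\delta\le1/2$, and define $N$ by (4). Consider a method with $t_0$ preparatory rounds, followed by $t-1$ rounds if it is of type K, or by $2t$ rounds if it is of type A. Then there is a $2n\times n$ problem (1) with*

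$$\operatorname{cond}(A^TA)\le(1+\delta)\gamma^2,\qquad\kappa^*\le2\gamma,$$

*on which the output satisfies*

$$e(x)\ge(1-\delta)\,\varepsilon_t(\gamma),\tag{15}$$

*provided that either*

(i) *the method is deterministic and $n\ge p(t_0+1)N^C$, or*

(ii) *the method is randomized and $n\ge pN^{C(t_0+t)}$, in which case (15) holds with probability at least $1-\delta$.*

*For type K the columns of $A$ have norm exactly $1$. For type A their squared norms lie in $[1-\delta,1+\delta]$.*

Case (i) uses an adversary in the manner of Nemirovsky [8]. In case (ii) we hide a matrix of low rank in Gaussian noise and bound the growth of information from round to round. This device is due to Simchowitz, El Alaoui and Recht [12], and was applied to general linear measurements in [13]. The new ingredient is the construction of Section 3, which makes such hiding compatible with a good scaling.

*Proof*

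We assign a level to each column that occurs in (10). For type K, $z_j$ has level $t_0+|j|$. For type A, $z_j$ has level $t_0+2|j|+1$ and $y_k$ has level $t_0+2h(k)$. In both cases the right-hand side has level $t_0$, and $z_t$ has level $R+1$, where $R$ is the total number of rounds. By the form of $T$ and by (9), the two levels in each term of $X$ differ by at most one.

Let $\mathcal F_s$ be the $\sigma$-field generated by the columns of level at most $s$. Let $X_s\in\mathcal E$ be the sum of those terms of $X$ in which both levels are at most $s$. Then $X_s$ is $\mathcal F_s$-measurable, and in each term of $X-X_s$ both levels are at least $s$. Given $\mathcal F_{s-1}$, the rows of $(Z,Y)$ are still independent. By Lemma 1b), their entries in columns of level at least $s$ have conditional mean zero.

Fix the seed of the method. Restrict its functionals to $\mathcal E$ and orthonormalize each against all earlier ones, dropping those that are dependent. The answers in round $s$ are then equivalent to the vector $\Phi_s(X+E)$. Here $\Phi_s$ has at most $pn$ components, is determined by the earlier information, and satisfies

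$$\Phi_s\Phi_s^*=I,\qquad\Phi_s\Phi_{s'}^*=0\quad(s\ne s').\tag{16}$$

We extend $\Phi_s$ by zero on the orthogonal complement of $\mathcal E$.

Consider an auxiliary experiment $Q$, in which the method receives instead the answers

$$a_s=\Phi_sX_s+\sigma g_s .\tag{17}$$

Here $\sigma\ge0$, and the $g_s$ are standard Gaussian vectors independent of each other and of $(Z,Y,\Pi)$. By induction, $\Phi_s$ is determined by $\mathcal F_{s-1}$ and $g_1,\dots,g_{s-1}$. Condition on these and apply Lemma 3 to each term of $X-X_s$, with the columns multiplied by $\sqrt n/N$. The matrix $N^{-3}(X-X_s)$ is a convex combination of zero and of terms $\pm(vw^T)^\circ$. Hence

$$\mathbb E_Q\exp\frac{n\|\Phi_s(X-X_s)\|^2}{\Lambda}\le e^{p/2},\qquad\Lambda=128N^{10}.\tag{18}$$

Put $\hat x=x/\|x\|$, with $\hat x=0$ if $x=0$. This vector is determined by $\mathcal F_R$ and the $g_s$, and $z_t$ has level $R+1$. With $\zeta$ an independent standard Gaussian number, Hoeffding's bound gives

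$$\mathbb E_Q\exp\frac{n(z_t,\hat x)^2}{4N^2}=\mathbb E_Q\exp\frac{\zeta\sqrt n\,(z_t,\hat x)}{\sqrt2\,N}\le\mathbb Ee^{\zeta^2/4}=\sqrt2\le e^{p/2}.\tag{19}$$

Each of the three matrices in condition (b) has mean squared Frobenius norm at most $d^2N^4/n\le N^6/n$. For large $C$, therefore, (b) fails with probability at most $\nu$, and $n\ge N^5/\nu$. Note also that $5\nu\le\delta$, since $N\ge4$ and $N\ge2/\delta$.

*Case (i).* Run the experiment $Q$ with $\sigma=0$, and afterwards define

$$E=\sum_{s=1}^R\Phi_s^*\Phi_s(X_s-X)\in\mathcal E .$$

By (16), $\Phi_s(X+E)=\Phi_sX_s$ for every $s$. Hence on the problem (10) with this $E$, the method makes the same choices and gives the same output as in $Q$. By (18), (19) and Jensen's inequality,

$$\mathbb E\|E\|_F^2\le\frac{R\Lambda p}{2n},\qquad\mathbb E(z_t,\hat x)^2\le\frac{2pN^2}n .$$

Since $R\le t_0+N$, both bounds are at most $\nu^3$ for large $C$. By Markov's inequality, (a), (b) and (c) hold together with probability at least $1-3\nu>0$. Lemma 2 applies to any such outcome.

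*Case (ii).* Let $\sigma=\nu^2/\sqrt n$, and let $E$ be $\sigma$ times an independent standard Gaussian element of $\mathcal E$. Such an element is a conditional expectation of a matrix with independent standard Gaussian entries. The expected norm of the latter is at most $\sqrt{2n}+\sqrt n$ [15, Section 7.3]. Thus $\mathbb E\|E\|\le3\nu^2$, and (a) fails with probability at most $3\nu$.

Let $P$ denote the true experiment, with answers $a_s=\Phi_s(X+E)$. By (16) and the rotation invariance of $E$, the conditional law of $a_s$, given $(Z,Y,\Pi)$ and the earlier answers, is Gaussian with mean $\Phi_sX$ and covariance $\sigma^2I$.

Let $J_s$ be the relative entropy of the law of $(Z,Y,\Pi,a_1,\dots,a_s)$ under $P$ with respect to its law under $Q$. Then $J_0=0$, and the chain rule and (17) give

$$J_s=J_{s-1}+\frac1{2\sigma^2}\,\mathbb E_P\|\Phi_s(X-X_s)\|^2 .$$

For any two laws with relative entropy $J$, the entropy inequality states that $\mathbb E_Pf\le J+\log\mathbb E_Qe^f$ [16, Chapter 4]. The last integrand does not involve $a_s$, so (18) gives

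$$\mathbb E_P\|\Phi_s(X-X_s)\|^2\le\frac\Lambda n\Bigl(J_{s-1}+\frac p2\Bigr).$$

It follows that

$$J_R+\frac p2\le\frac p2\Bigl(1+\frac\Lambda{2\nu^4}\Bigr)^R .$$

The entropy inequality applied to (19) now yields

$$\mathbb E_P(z_t,\hat x)^2\le\frac{2pN^2}n\Bigl(1+\frac\Lambda{2\nu^4}\Bigr)^R .$$

Since $R\le2(t_0+t)$, this is at most $\nu^3$ for large $C$. Thus, for every seed, (a), (b) and (c) hold together with probability at least $1-5\nu\ge1-\delta$.

The distribution of $(Z,Y,\Pi,E)$ does not depend on the seed. By Fubini's theorem, it has a fixed value for which the three conditions hold with probability at least $1-\delta$ over the seed. Conditions (a) and (b) do not involve the seed, so they hold for this value. Lemma 2 completes the proof. QED.

For comparison, $t$ conjugate gradient iterations without any scaling use $t$ products with $K$, or $2t$ products with $A$ and $A^T$. On these problems they give $e(x_t)\le\varepsilon_t(\gamma\sqrt{1+\delta})$.

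## 5. Choice of B

We now apply Theorem 2 to the mapping matrix $B=DA^T$. Call a method of type K *dimension-free* if $p$ and its numbers of rounds do not depend on $n$. It may be randomized. We say that it *succeeds* on a class of problems if it meets its goal with probability at least $1/2$ on each of them.

**Corollary 1.** *Suppose that a dimension-free method uses $r$ rounds after its preparatory rounds, and that its goal is $e(x)\le\varepsilon$, where $0<\varepsilon<1$.*

a) *If $\kappa\ge4$ and it succeeds on all problems with unit columns and $\kappa^*\le\kappa$, then*

$$r\ge\frac{\operatorname{arcosh}(1/\varepsilon)}{\log\frac{\kappa+2}{\kappa-2}}-1 .\tag{20}$$

b) *If $\gamma>2$ and it succeeds on all problems with unit columns, $\operatorname{cond}(K)\le\gamma^2$ and $\kappa^*\le2\gamma$, then CR-LS(1) with $B=A^T$ meets the same goal on this class in $r+1$ iterations.*

*Proof*

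If $\varepsilon_{r+1}(\kappa/2)>\varepsilon$, then Theorem 2 with $t=r+1$, $\gamma=\kappa/2$ and small $\delta$ contradicts success. Hence $\varepsilon_{r+1}(\kappa/2)\le\varepsilon$, which is (20).

For b), suppose that $\varepsilon_{r+1}(\gamma)>\varepsilon$. Choose $\gamma'\in[2,\gamma)$ and $\delta<1/2$ with $(1+\delta)\gamma'^2\le\gamma^2$ and $(1-\delta)\varepsilon_{r+1}(\gamma')>\varepsilon$. Theorem 2 for $\gamma'$ again gives a contradiction. QED.

By Theorem 1, the Jacobi scaling meets the goal in a) within

$$\Bigl\lceil\operatorname{arcosh}(1/\varepsilon)\Big/\log\tfrac{\kappa+1}{\kappa-1}\Bigr\rceil\tag{21}$$

iterations. For fixed $\varepsilon$, the ratio of (21) to (20) tends to $2$ as $\kappa\to\infty$. Note that $\kappa^*$ is the square of the condition number of the best scaled matrix $AD^{1/2}$. Thus a squared condition number governs the iteration count, whichever mapping matrix such a method builds.

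The same two bounds hold for block diagonal $D$ on a given partition into blocks of size at most $p$, with $\kappa$ bounding the best block diagonal condition number. The lower bound holds because this class contains the previous one. For the upper bound, one preparatory round reads the diagonal blocks of $K$, and the proof of Theorem 1 applies to block diagonal parts.

Next, we consider how good a matrix $D$ can be prepared in advance.

**Corollary 2.** *Let $\kappa\ge4$ and $1<\kappa_1<\kappa^2/4$. No dimension-free method succeeds, on all matrices with unit columns and $\kappa^*\le\kappa$, in computing from $K$ a symmetric positive definite $D$ with $\operatorname{cond}(D^{1/2}KD^{1/2})\le\kappa_1$. Here $D$ need not be diagonal or sparse.*

*Proof*

Use such a method in the preparatory rounds, and then take $t-1$ steps of CR-LS(1) with $B=DA^T$. With probability at least $1/2$, the error is at most $\varepsilon_{t-1}(\sqrt{\kappa_1})$. For large $t$ this is less than $\frac12\varepsilon_t(\kappa/2)$, contrary to Theorem 2 with $\delta=1/3$. QED.

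Finally, we allow the number of rounds to depend on $n$. Take $\gamma=\kappa/2\ge2$, $t=\lceil\gamma\rceil$, $t_0=0$ and $\delta=1/4$. Then $t\log(1/\rho)\le6$, so the right side of (15) exceeds $10^{-3}$, and $N=O(\kappa)$. Hence a method of type K needs at least $\kappa/2$ rounds to gain three digits on the class $\kappa^*\le\kappa$. With an absolute constant $C'$, this holds

- for deterministic methods, as soon as $n\ge p\kappa^{C'}$;
- for randomized methods, as soon as $n\ge p\kappa^{C'\kappa}$.

For fixed $p$, a bound of $O((\kappa^*)^a(\log n)^{a'})$ rounds with $a,a'\ge0$ therefore requires $a\ge1$ in the deterministic case and $a+a'\ge1$ in the randomized case.

## 6. Conclusion

We have shown that the existence of a much better column scaling need not make a least squares problem any easier for a method based on $O(n)$ linear measurements per iteration. In high dimension, CR-LS(1) with $B=\operatorname{diag}(A^TA)^{-1}A^T$ has the optimal worst-case iteration count in terms of $\kappa^*$, up to a factor that tends to two. On the class in Corollary 1b), it is optimal to within one iteration.

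The result is a worst-case statement in exact arithmetic. It gives no lower bound for matrices that are sparse enough to be read in full. We have not determined the best constant between (20) and (21), nor the smallest dimension at which the randomized bound takes effect.
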